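# Sharp Sample Sizes for Optimal Subsampling in High-dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal subsampling probabilities of Li and Niu weight each feature by its norm times the size of its ridge coefficient. They are derived from a large-sample limit. We determine their worst-case error at a finite sample size and ask whether the same information can be used better. Let $\kappa=\|A\|_F^2/\lambda$. For constant relative error the rule needs order $\kappa^{3/2}$ features and its two step version needs $\kappa^2$, although the column sampling used for its pilot needs only $\kappa$. The rule is a geometric mean of two distributions. Their arithmetic mean needs only $(d\kappa^2\log d)^{1/3}$ features, where $d$ is the effective dimension. Up to the logarithm, no selection based on the coefficients and the column norms does better. We also obtain a more accurate two step algorithm at the same cost, and reduce the known sample bound for the oracle rule of Ma, Li and Drineas to its sharp order.

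## 1. Introduction

Consider the linear model $y=A\beta+\upsilon$, where the design $A\in\mathbb R^{n\times p}$ has columns $A_1,\dots,A_p$ and $p>n$. For $\lambda>0$, ridge regression [1] minimizes $\|y-A\beta\|^2+\lambda\|\beta\|^2$. By duality [2], the minimizer is
$$\beta^*=A^Tz,\qquad z=M^{-1}y,\qquad M=AA^T+\lambda I .$$
Forming $M$ takes $O(n^2p)$ flops. Feature sampling replaces $M$ by a matrix built from $r$ randomly chosen columns. Its analysis involves the ridge leverage scores $\tau_i=A_i^TM^{-1}A_i$ and the quantities
$$d_\lambda=\sum_i\tau_i,\qquad \kappa_\lambda=\frac{\|A\|_F^2}{\lambda},\qquad c_\lambda=1+\frac{\|A\|^2}{\lambda},$$
which satisfy $d_\lambda\le\kappa_\lambda\le c_\lambda d_\lambda$.

Chowdhury et al. [3] sampled by leverage or ridge leverage scores inside an iterative solver, and Kacham and Woodruff [4] analyzed that solver with fresh oblivious sketches. Li and Niu [5] let the probabilities depend on the solution, as is done for rows in [6, 7]. By minimizing an asymptotic variance they obtained
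$$\pi_i^{OPL}\propto|\beta_i^*|\,\|A_i\| ,$$
and they proposed estimating $\beta^*$ from a pilot sample. Their finite-sample bounds [5, Theorems 2.3 and 3.2] assume that every $|\beta_i^*|$ and every $\|A_i\|$ is comparable to the square root of the corresponding leverage score. These bounds deteriorate without limit as a single coefficient approaches zero.

More recently, Ma, Li and Drineas [8] studied the oracle rule $\pi_i^{ORC}\propto|\beta_i^*|\sqrt{\tau_i}$ without such assumptions. They proved that $r\ge\bar\rho\,c_\lambda^2d_\lambda/\epsilon^2$ gives convergence at rate $\epsilon$, where $\bar\rho\le1$ is not known before the run. This is the closest earlier result that we know.

None of these works finds how many features the solution-dependent rules actually need. Nor do they ask the question behind this paper: *what is the best way to select features when one knows their coefficients and their norms?*

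We answer both questions, the second up to a logarithm of the effective dimension. The sharp sample size is of order $\kappa_\lambda^{3/2}/\epsilon^2$ for OPL and $c_\lambda^{3/2}d_\lambda/\epsilon^2$ for ORC, while the best possible exponent of $\kappa_\lambda$ is $2/3$. At these sample sizes the sketch need not approximate $M$ spectrally, so the usual subspace embedding argument is unavailable.

Section 2 treats a single sketch. Section 3 treats pilot estimates and iteration. Section 4 describes the extremal problems, and the appendices contain the proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $e_j$ for the standard basis vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. The data are fixed with $\beta^*\neq0$, expectations are over the sampling, and
$$\operatorname{err}(\hat\beta)=\mathrm E\|\hat\beta-\beta^*\|^2/\|\beta^*\|^2 .$$
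Throughout, $\kappa\ge6$ and $d$ is an integer with $3\le d\le\kappa$. The class $\mathcal P(\kappa,d)$ consists of all problems $(A,y,\lambda)$, of any size, with $\kappa_\lambda\le\kappa$ and $d_\lambda\le d$.

## 2. Optimal Subsampling at a Finite Sample Size

### 2.1. Algorithm and Subsampling Probabilities

We use the sampling scheme of [5].

> **Algorithm 1** (feature sampling)
>
> **Input:** $A$, $y$, $\lambda$, a sample size $r$ and probabilities $\pi_1,\dots,\pi_p$.
>
> 1. Draw $i_1,\dots,i_r$ independently from $\pi$ and set $a_k=A_{i_k}/\sqrt{r\pi_{i_k}}$.
> 2. Form $\hat M=\lambda I+\sum_k a_ka_k^T$.
> 3. Return $\hat z=\hat M^{-1}y$ and $\hat\beta=A^T\hat z$.

Besides OPL and ORC, we consider two rules.

- **Column sampling (COL):** $\pi_i^{COL}=\|A_i\|^2/\|A\|_F^2$.
- **Arithmetic mean sampling (AM):**
$$\pi_i^{AM}=\frac12\,\frac{(\beta_i^*)^2}{\|\beta^*\|^2}+\frac12\,\frac{\|A_i\|^2}{\|A\|_F^2}.\tag{2.1}$$

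OPL is the normalized geometric mean of the two distributions averaged in (2.1), so AM and OPL use the same information.

**Remark 2.1.** Mixing sampling distributions is an old device [9]. Drineas et al. [10] combined squared residuals with leverage scores for row sampling, and [8] mixes its rule with ridge leverage scores. In those two works the leverage scores protect the sketch. Rule (2.1) uses no leverage scores.

### 2.2. Error Analysis for OPL and ORC

We begin with a bound that holds for all data and all sample sizes.

**Theorem 2.1.** *Let $h_i\ge\|A_i\|/\sqrt\lambda$ and $\sum_ih_i^2\le\gamma$. For every $r\ge1$, Algorithm 1 with $\pi_i\propto|\beta_i^*|h_i$ satisfies*
$$\operatorname{err}(\hat\beta)\le64\min\left\{\kappa_\lambda\Big(\frac{\sqrt\gamma}{r}+\frac{d_\lambda\gamma}{r^2}\Big),\ c_\lambda\Big(\frac{\sqrt{d_\lambda\gamma}}{r}+\frac{d_\lambda\gamma}{r^2}\Big)\right\}.$$

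For OPL take $h_i=\|A_i\|/\sqrt\lambda$ and $\gamma=\kappa_\lambda$. For ORC take $h_i=\sqrt{c_\lambda\tau_i}$ and $\gamma=c_\lambda d_\lambda$. The next result shows that both terms of the minimum have the right order.

**Theorem 2.2.**

(i) *We have*
$$\sup_{\mathcal P(\kappa,d)}\operatorname{err}(\hat\beta^{OPL})\asymp\frac{\kappa^{3/2}}r\quad(r\ge d\sqrt\kappa),\qquad \sup_{\mathcal P(\kappa,d)}\operatorname{err}(\hat\beta^{COL})\asymp\frac\kappa r\quad(r\ge\kappa).$$

(ii) *Let $c\ge4$ and $r\ge d\sqrt c$. For both OPL and ORC, the supremum of the error over all problems with $c_\lambda\le c$ and $d_\lambda\le d$ is $\asymp c^{3/2}d/r$.*

Part (ii) lowers the exponent of $c_\lambda$ in the a priori bound of [8] from $2$ to $3/2$, and shows that it cannot be lowered further.

**Remark 2.2.** The limit theory ranks OPL and COL in the opposite order. Fix a problem whose coefficients are all nonzero. By the delta method, the limiting covariance of $\sqrt r(\hat\beta^{OPL}-\beta^*)$ has trace at most
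$$\sum_i|\beta_i^*|\|A_i\|\cdot\sum_i\frac{|\beta_i^*|\tau_i}{\|A_i\|}\le\sqrt{\kappa_\lambda d_\lambda}\,\|\beta^*\|^2 .$$
Here we used $\tau_i\le\|A_i\|^2/\lambda$ and the Cauchy–Schwarz inequality. Theorem 2.2 shows that this limit is not uniform in $y$. In bounded dimension it understates the worst-case error by a factor of order $\kappa$, however large $r$ is.

### 2.3. Minimax Subsampling Probabilities

**Theorem 2.3.** *For $r\ge3$ and every problem in $\mathcal P(\kappa,d)$,*
$$\operatorname{err}(\hat\beta^{AM})\lesssim\frac dr\Big(1+\frac\kappa r\Big)^2\min\Big\{1+\frac\kappa r,\ \log d\Big\}.$$

The corresponding lower bound allows dependent or deterministic selection and arbitrary weights.

**Theorem 2.4.** *Consider any randomized procedure that sees only $\lambda$, $\beta^*$ and the column norms, and outputs a nonnegative diagonal matrix $W$ with at most $r$ nonzero entries. Let $\hat\beta=A^T(AWA^T+\lambda I)^{-1}y$. If $r\ge d$, then*
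$$\sup_{\mathcal P(\kappa,d)}\operatorname{err}(\hat\beta)\ge\frac{d-1}{64\,r}\Big(1+\frac\kappa r\Big)^2 .$$

**Remark 2.3.** Let $\epsilon\le1/5$. To guarantee $\operatorname{err}\le\epsilon^2$, every such procedure needs
$$r\gtrsim\frac d{\epsilon^2}+\Big(\frac{d\kappa^2}{\epsilon^2}\Big)^{1/3}.$$
AM attains this with an extra factor $(\log d)^{1/3}$ in the second term. The two theorems agree up to constants when $d$ is bounded or $r\ge\kappa$. In the remaining range we do not know whether a logarithm is necessary. Procedures that compute leverage scores see more of $A$ and are not subject to Theorem 2.4.

**Remark 2.4.** Both halves of (2.1) are needed. The second half alone is COL. For the first half alone, take $\lambda=1$, $A=\sqrt{\kappa/2}\,I_2$ and $\beta^*=(1,(2r)^{-1/2})^T$. The second feature is missed with probability at least $1/2$. Its coefficient is then multiplied by $1+\kappa/2$, so the error is $\gtrsim\kappa^2/r$.

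## 3. Two Step and Iterative Algorithms

OPL and AM both require $\beta^*$, which in practice is replaced by a pilot estimate.

> **Algorithm 2** (two step sampling)
>
> **Step 1.** Run Algorithm 1 with COL and sample size $r_0$ to obtain $\tilde z$ and $\tilde\beta$.
>
> **Step 2.** Run Algorithm 1 with sample size $r$, using $\tilde\beta$ in place of $\beta^*$ in either $\pi^{OPL}$ (method NOPL) or $\pi^{AM}$ (method NAM).

NOPL is the two step algorithm of [5] with one iteration. The two methods cost the same. Both are well defined, because $\tilde\beta=0$ would give $y=\lambda\tilde z$, hence $A^Ty=0$ and $\beta^*=0$.

**Theorem 3.1.**

(i) *For all $r$ and $r_0$,*
$$\sup_{\mathcal P(\kappa,d)}\operatorname{err}(\hat\beta^{NOPL})\ge\frac{\kappa^2}{128\max\{r_0,\kappa\}} .$$
*If $\kappa^2\le r_0\le r$, this supremum is $\asymp\kappa^2/r_0$.*

(ii) *If $r,r_0\ge\kappa$, then every problem in $\mathcal P(\kappa,d)$ satisfies*
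$$\operatorname{err}(\hat\beta^{NAM})\lesssim\frac dr+\frac{\kappa^2}{r\,r_0}.$$

**Remark 3.1.** The worst-case error of NOPL exceeds that of its own pilot by a factor of order $\kappa$, and increasing $r$ does not help. With $r=r_0$, NOPL needs order $\kappa^2/\epsilon^2$ features, whereas order $d/\epsilon^2+\kappa/\epsilon$ suffices for NAM.

We now turn to iteration. Starting from $z_0=0$, draw a fresh sketch $\hat M_t$ at each step and set
$$z_t=z_{t-1}+\hat M_t^{-1}(y-Mz_{t-1}),\qquad\hat\beta_t=A^Tz_t .$$
Step $t$ is a ridge problem with solution $\beta^*-\hat\beta_{t-1}$, and we stop if this vector is zero. Our upper bounds are uniform in $y$, so they multiply over the steps, provided any pilot is redrawn each time. For OPL and ORC more is true: the exponent $3/2$ need only be paid once.

**Theorem 3.2.**

(i) *Let $h_i$ and $\gamma$ be as in Theorem 2.1, and use $\pi_i\propto|(\beta^*-\hat\beta_{t-1})_i|\,h_i$ at step $t$. If $d_\lambda\le d$ and $r\ge\gamma\sqrt d$, then for every $m\ge1$,*
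$$\operatorname{err}(\hat\beta_m)\le\frac{128\gamma^{3/2}}r\Big(\frac{128\gamma\sqrt d}{r}\Big)^{m-1}.$$

(ii) *Fix $m\ge1$ and $d\ge m+2$. There is a constant $C$ such that, for $\kappa\ge6m$ and $r\ge C\kappa$, the OPL iteration satisfies*
$$\sup_{\mathcal P(\kappa,d)}\operatorname{err}(\hat\beta_m)\asymp\sqrt\kappa\,\Big(\frac\kappa r\Big)^m .$$
*The constants in (ii) depend only on $m$ and $d$.*

**Remark 3.2.** Iterated COL has error at most $(C\kappa/r)^m$ for $r\ge\kappa$. Thus OPL remains worse in the worst case after any fixed number of steps, once $\kappa$ is large. We do not know whether the factor $\sqrt d$ in (i) is necessary.

## 4. Examples

The lower bounds come from the explicit problems below, all with $\lambda=1$. Any design can be made wide by replacing each column with $k$ copies scaled by $k^{-1/2}$. This changes neither the parameters nor the errors of our sampling rules.

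### 4.1. Example 1: A Large Feature with a Zero Coefficient

For $\sigma\ge1$, let
$$A=\begin{pmatrix}\sigma&0&0&0\\0&\sigma&1&-1\\0&0&1/\sigma&1/\sigma\end{pmatrix},\qquad y=\begin{pmatrix}\sigma+1/\sigma\\0\\\sigma+2/\sigma\end{pmatrix}.$$
Then $AA^T=\operatorname{diag}(\sigma^2,\sigma^2+2,2/\sigma^2)$, $z=(1/\sigma,0,\sigma)^T$ and $\beta^*=(1,0,1,1)^T$.

Under OPL and for large $\sigma$, the first feature takes most of the sample. The last two therefore receive noticeably unequal weights, which moves $\hat z$ along $e_2$. The second feature would prevent this movement, but it is never drawn. It then multiplies the error by $\sigma$ when $\hat\beta$ is formed.

### 4.2. Example 2: A Small Feature Missed by the Pilot

Let $A=[\,\sigma e_1,\ \eta(e_1+e_2)\,]$ and $y=e_2$, with $\eta$ small. If the pilot misses the second feature, it assigns the first feature a coefficient of exactly zero. NOPL then discards the largest feature of the design.

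### 4.3. Example 3: Indistinguishable Features

Let $n=d$ and $A_i=\sqrt{\kappa/p}\,e_{J_i}$ for labels $J_i\in\{1,\dots,d\}$. Let $y=M\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Every coefficient and every column norm equals $\sqrt{\kappa/p}$, so these numbers reveal nothing about the labels.

Table 1 collects the results. They concern the worst case and do not contradict the favorable experiments in [5, 8]. We report no simulations.

**Table 1.** Worst-case error over $\mathcal P(\kappa,d)$.

| Method | Error | Range |
|---|---|---|
| COL | $\asymp\kappa/r$ | $r\ge\kappa$ |
| OPL | $\asymp\kappa^{3/2}/r$ | $r\ge d\sqrt\kappa$ |
| NOPL | $\asymp\kappa^2/r_0$ | $r\ge r_0\ge\kappa^2$ |
| AM | $\asymp d/r$ | $r\ge\kappa$ |
| AM | $d\kappa^2/r^3$, within a factor $O(\log d)$ | $d\le r\le\kappa$ |
| NAM | $\lesssim d/r+\kappa^2/(rr_0)$ | $r,r_0\ge\kappa$ |

## Appendix A. Proof of Theorem 2.1

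Rescaling $A$, we assume $\lambda=1$ in all the appendices. Let $a$ denote a generic draw, and put
$$b=a^Tz,\qquad u=ab,\qquad\zeta=u-\mathrm Eu .$$
A subscript $k$ refers to the $k$-th draw. Each sampling rule used below has $\pi_i>0$ whenever $\beta_i^*\ne0$, except NOPL, which Appendix E treats separately. Hence $r\mathrm Eu=AA^Tz$, $r\mathrm Eb^2=\|\beta^*\|^2$ and $r\mathrm Eaa^T\preceq AA^T$. With $R=\hat M^{-1}$ and $\Xi=\sum_k\zeta_k$, we have
$$\delta:=z-\hat z=R\,\Xi,\qquad\beta^*-\hat\beta=A^T\delta .$$

We need three lemmas. The first is a known exchangeability argument [11, 12]. The idea of measuring leverage against part of the sample also comes from [11].

**Lemma A.1.** *Let $0\le N<r$ and $P=I+\sum_{k\le N}a_ka_k^T$. For an independent draw $a$, put $\ell=a^TP^{-1}a$. Then $\mathrm E[\ell/(1+\ell)]\le d_\lambda/(N+1)$.*

*Proof.* Let $X=aa^T+\sum_{k\le N}a_ka_k^T$. The Sherman–Morrison formula gives $\ell/(1+\ell)=a^T(I+X)^{-1}a$. By exchangeability, its mean is $\mathrm E\operatorname{tr}[X(I+X)^{-1}]/(N+1)$. This trace is concave and increasing in $X$, and $\mathrm EX\preceq AA^T$. Jensen's inequality finishes the proof. ∎

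**Lemma A.2.** *Fix $P\succeq I$. Let $a_1,\dots,a_N$ be i.i.d. vectors from any distribution with $\ell:=a^TP^{-1}a\le1$ and $\|u\|\le\omega$. Put*
$$R=\Big(P+\sum_ka_ka_k^T\Big)^{-1},\quad\Xi=\sum_k\zeta_k,\quad\delta=R\,\Xi,\quad B^2=N\mathrm Eb^2,\quad D=N\mathrm E\ell .$$
*Then, for every unit vector $v$,*
$$\mathrm E\,\delta^TR^{-1}\delta\le H:=\min\{B^2,\ \omega B\sqrt D,\ \omega\|z\|D\},\tag{A.1}$$
$$\mathrm E(v^T\delta)^2\le8\omega\min\{B,\|z\|\}+3D\omega^2 .\tag{A.2}$$

*Proof.* The left side of (A.1) is at most $\mathrm E\,\Xi^TP^{-1}\Xi\le N\mathrm E[b^2\ell]$. The three bounds follow respectively from $\ell\le1$, from $|b|\sqrt\ell\le\|u\|\le\omega$ with Cauchy–Schwarz, and from $b^2=u^Tz\le\omega\|z\|$.

For (A.2), define $R_k$ like $R$ but without the $k$-th draw. Set $x=Rv$, $x_k=R_kv$ and $F=v^T\delta$. Then $\|x\|,\|x_k\|\le1$, and
$$\sum_k(x^Ta_k)^2\le v^T(R-R^2)v\le\tfrac14,\qquad|x_k^Ta_k|=(1+a_k^TR_ka_k)|x^Ta_k|\le2|x^Ta_k| .\tag{A.3}$$
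The identities $R_k-R=Ra_ka_k^TR_k=R_ka_ka_k^TR$ give two expressions for $F$:
$$F=\sum_kx_k^T\zeta_k-G,\qquad G:=\sum_k(x^Ta_k)(a_k^TR_k\zeta_k),\tag{A.4}$$
$$F=x_k^T\Xi-(x_k^Ta_k)(a_k^T\delta)\quad\text{for each }k.\tag{A.5}$$
Since $\|\zeta_k\|\le2\omega$, we have $(a_k^TR_k\zeta_k)^2\le4\omega^2\ell_k$. Thus $\mathrm EG^2\le D\omega^2$ by (A.3).

Multiply (A.4) by $F$ and use (A.5) in the $k$-th summand. The vector $\zeta_k$ is centered and independent of $(x_k,\Xi-\zeta_k)$, so
$$\mathrm E[(x_k^T\zeta_k)(x_k^T\Xi)]=\mathrm E(x_k^T\zeta_k)^2\le\mathrm E(x_k^Tu_k)^2 .$$
Together with (A.3) and $|x_k^T\zeta_k|\le2\omega$, this gives
$$\mathrm EF^2\le4\,\mathrm E\sum_k(x^Ta_k)^2b_k^2+4\omega\,\mathrm E\sum_k|x^Ta_k||a_k^T\delta|+\tfrac12\mathrm EF^2+\tfrac12D\omega^2 .$$

The first term is at most $\omega\|z\|$, because $b_k^2\le\omega\|z\|$. It is also at most $4\omega\,\mathrm E\sum_k|x^Ta_k||b_k|\le2\omega B$, because $|x^Tu_k|\le\omega$. The second term is at most $2\omega\sqrt H$, by (A.1), (A.3) and $\sum_k(a_k^T\delta)^2\le\delta^TR^{-1}\delta$. Therefore
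$$\mathrm EF^2\le2\min\{\omega\|z\|,2\omega B\}+4\omega\sqrt H+D\omega^2 .$$
Using $H\le B^2$ bounds this by $8\omega B+D\omega^2$. Using $H\le\omega\|z\|D$ bounds it by $4\omega\|z\|+3D\omega^2$. ∎

The third lemma removes the condition $\ell\le1$.

**Lemma A.3.** *Suppose the draws in Algorithm 1 satisfy $\|u\|\le\omega$. Then*
$$\|\mathrm E\,\delta\delta^T\|\le64\big(\omega\min\{\|\beta^*\|,\|z\|\}+d_\lambda\omega^2\big),\tag{A.6}$$
$$\mathrm E\|\delta\|^2\le64\big(\omega\min\{\sqrt{d_\lambda}\|\beta^*\|,\ d_\lambda\|z\|\}+d_\lambda\omega^2\big).\tag{A.7}$$

*Proof.* Split the draws into groups $I_1,I_2$ whose sizes differ by at most one. We bound the contribution of $I_2$, assumed nonempty. The other group is symmetric.

Condition on the draws in $I_1$ and put $P_1=I+\sum_{k\in I_1}a_ka_k^T$. Call a draw *covered* if $\ell:=a^TP_1^{-1}a\le1$. Let $\bar u$ be the mean of $u$ given that the draw is covered, or zero if that event is null. Set $u_k'=\bar u$ for covered draws and $u_k'=u_k$ otherwise. The $u_k'$ are conditionally i.i.d. with mean $\mathrm Eu$, and
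$$\sum_{k\in I_2}\zeta_k=\Xi'+\Xi'',\qquad\Xi'=\sum_{k\in I_2\text{ covered}}(u_k-\bar u),\qquad\Xi''=\sum_{k\in I_2}(u_k'-\mathrm Eu).$$
Bounding the variance of $u_k'$ by its second moment about $\bar u$ gives
$$\mathrm E\|R\,\Xi''\|^2\le\mathrm E\|\Xi''\|^2\le4\omega^2\nu,\qquad\nu:=|I_2|\Pr(\ell>1).$$

Next, condition also on which draws are covered and on the values of the uncovered ones. The covered draws are then i.i.d. with $u$-mean $\bar u$. Lemma A.2 applies to $R\,\Xi'$, with $P$ equal to $P_1$ plus the terms $a_ka_k^T$ of the uncovered draws. Its parameters $B$ and $D$ are now random. We have $\mathrm EB^2\le\|\beta^*\|^2$, and Lemma A.1 gives
$$\mathrm ED+\nu\le|I_2|\,\mathrm E\min\{\ell,1\}\le2|I_2|\,\mathrm E\frac\ell{1+\ell}\le2d_\lambda .$$
It follows that
$$\mathrm E(v^TR\,\Xi')^2+\mathrm E(v^TR\,\Xi'')^2\le8\omega\min\{\|\beta^*\|,\|z\|\}+8d_\lambda\omega^2,$$
$$\mathrm E\|R\,\Xi'\|^2+\mathrm E\|R\,\Xi''\|^2\le2\omega\min\{\sqrt{d_\lambda}\|\beta^*\|,d_\lambda\|z\|\}+8d_\lambda\omega^2 .$$
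Counting both groups, $\delta$ is a sum of four vectors. The square of such a sum is at most four times the sum of the squares, which proves both claims. ∎

**Proof of Theorem 2.1.** Since $\|A_i\|\le h_i$, every draw satisfies
$$\|u\|\le\omega:=\frac1r\sum_i|\beta_i^*|h_i\le\frac{\sqrt\gamma\,\|\beta^*\|}r .\tag{A.8}$$
Apply (A.6) with $\mathrm E\|A^T\delta\|^2\le\kappa_\lambda\|\mathrm E\,\delta\delta^T\|$, and (A.7) with $\|A^T\delta\|^2\le c_\lambda\|\delta\|^2$. ∎

## Appendix B. Proof of Theorem 2.2

The lower bounds use two anti-concentration lemmas. The *weight* of feature $i$ is the number of times it is drawn, divided by $r\pi_i$.

**Lemma B.1.** *Suppose two features each have probability $q$, with $rq\ge1$. With probability at least $1/108$, their weights satisfy $w_++w_-\le4$ and $|w_+-w_-|\ge1/(2\sqrt{rq})$.*

*Proof.* The sum $w_++w_-$ has mean $2$ and variance at most $2$. By Chebyshev's inequality it lies in $[1/2,7/2]$ with probability at least $1/9$. Given $N=rq(w_++w_-)$, the variable $S=rq(w_+-w_-)$ is a sum of $N$ independent signs. Since $\mathrm ES^4\le3N^2$, the Paley–Zygmund inequality gives $\Pr(S^2\ge N/2\mid N)\ge1/12$. On both events, $S^2\ge rq/4$. ∎

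**Lemma B.2.** *Let $U=\sum_{k\le r}w_k\xi_k$, where the $w_k\ge0$ are fixed and the $\xi_k$ are independent Bernoulli variables with mean $q\in(0,1)$. For $g\ge1$ and $f=(1+g)/(1+U)$,*
$$\mathrm E(f-1)^2\ge\min\Big\{\frac12,\ \frac{1-q}{16rq}\Big\}.$$

*Proof.* Write $\psi=\mathrm E(f-1)^2$ and assume $\psi\le1/2$. Let $U_k=U-w_k\xi_k$. Switching $\xi_k$ from $0$ to $1$ decreases $f$ by an amount $\Delta_k\ge(1+g)w_k/(1+U_k+w_k)^2$. Hence
$$q\sum_k\mathrm E\Delta_k\ge\mathrm E\frac{(1+g)U}{(1+U)^2}=\mathrm E\Big[f-\frac{f^2}{1+g}\Big]\ge\frac{1-\psi}2\ge\frac14 .$$
Apply Bessel's inequality to the orthonormal variables $(\xi_k-q)/\sqrt{q(1-q)}$, and then Cauchy–Schwarz. This gives $\psi\ge q(1-q)\sum_k(\mathrm E\Delta_k)^2\ge(1-q)/(16rq)$. ∎

**Proof of Theorem 2.2.** The upper bounds for OPL and ORC follow from Theorem 2.1, with $\gamma=\kappa$ in (i) and $\gamma=cd$ in (ii).

For the lower bounds, take the direct sum of $k$ copies of Example 1. It has $d_\lambda\le3k$, $c_\lambda=\sigma^2+3$, $\kappa_\lambda\le6k\sigma^2$ and $\|\beta^*\|^2=3k$. In each copy,
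$$\tau_1=\frac{\sigma^2}{\sigma^2+1},\qquad\tau_3=\tau_4=\frac1{\sigma^2+3}+\frac1{\sigma^2+2}.$$
Under either rule, $\pi_2=0$, $\pi_3=\pi_4=:q$ and $\sigma/\sqrt2\le\pi_1/q\le\sigma$. Thus
$$\frac1{3k\sigma}\le q\le\frac{\sqrt2}{k\sigma}.$$

Let $w_\pm$ be the weights of features 3 and 4 in one copy. Then
$$\begin{pmatrix}1+w_++w_-&(w_+-w_-)/\sigma\\(w_+-w_-)/\sigma&1+(w_++w_-)/\sigma^2\end{pmatrix}\begin{pmatrix}\hat z_2\\\hat z_3\end{pmatrix}=\begin{pmatrix}0\\\sigma+2/\sigma\end{pmatrix}.$$
Suppose $r\ge3k\sigma$. Cramer's rule and Lemma B.1 show that, with probability at least $1/108$,
$$|\hat z_2|\ge\frac{|w_+-w_-|}{(1+w_++w_-)^2}\ge\frac1{50\sqrt{rq}} .\tag{B.1}$$
Since $\hat\beta_2-\beta_2^*=\sigma\hat z_2$, summing over the copies gives $\operatorname{err}\gtrsim\sigma^2/(rq)\gtrsim k\sigma^3/r$. Take $k=1$ and $\sigma^2=\kappa/6$ for (i). Take $k=\lfloor d/3\rfloor$ and $\sigma^2=c-3$ for (ii). In both cases $r\ge3k\sigma$.

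The upper bound for COL is (C.2) below. For its lower bound, take $A=\operatorname{diag}(\sqrt{\kappa-1},1)$ and $z=e_2$, and apply Lemma B.2 with $g=1$ and $q=1/\kappa$. ∎

## Appendix C. Proof of Theorem 2.3

We use the intrinsic matrix Bernstein inequality [13, Theorem 7.7.1]. Let $Y_k$ be independent centered symmetric matrices with $\lambda_{\max}(Y_k)\le L_0$ and $\sum_k\mathrm EY_k^2\preceq V$. For $t\ge\|V\|^{1/2}+L_0/3$,
$$\Pr\Big(\lambda_{\max}\Big(\sum_kY_k\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+L_0t/3}\Big).$$

In the next two lemmas we assume $r\ge3$, $d_\lambda\le d$, and $\pi_i\ge\|A_i\|^2/(rL)$ for all $i$. Then $\|a\|^2\le L$ and $r\mathrm Eaa^T=K:=AA^T$. Put $N=\lfloor r/3\rfloor\ge r/5$ and $P=I+\sum_{k\le N}a_ka_k^T$. For a draw $a$ independent of $P$, Lemma A.1 gives
$$r\,\mathrm E\,a^TP^{-1}a\le3(1+L)d .\tag{C.1}$$

**Lemma C.1.** *The variable $\Lambda=\|P^{-1/2}KP^{-1/2}\|$ satisfies $\mathrm E\Lambda\lesssim1+L\log d$.*

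*Proof.* By integration of the tail, it suffices to show that $\Pr(\Lambda>10+s)\le8d\,e^{-s/(210L)}$ for $s\ge\max\{1,121L\}$. This is trivial if $\|K\|<s$.

Otherwise put $Q=(K+sI)^{-1/2}$ and $Y_k=Q(K/r-a_ka_k^T)Q$ for $k\le N$. We may take $L_0=L/s$ and $V=(L/s)QKQ$. Then $\|V\|\le L/s$ and $\operatorname{tr}V/\|V\|\le2d$. Apply the Bernstein inequality with $t=1/10$. Outside an event of the stated probability,
$$K/5-(P-I)\preceq(K+sI)/10 .$$
This implies $K\preceq(10+s)P$. ∎

**Lemma C.2.** *Let $T=r\,\mathrm E[b^2a^TP^{-1}a]$, with $a$ independent of $P$. Then*
$$\mathrm E\|A^T\delta\|^2\lesssim\min\{(1+L)^2,\ 1+L\log d\}\,T .$$

*Proof.* Split the draws into three groups, each of size at least $N$. Let $\Xi_j$ be the sum of the $\zeta_k$ in group $j$. Form $P_j$ and $\Lambda_j$ from $N$ draws of that group. Since $P_j\preceq R^{-1}$,
$$\|A^TR\,\Xi_1\|^2\le\Lambda_2\,\Xi_1^TR\,\Xi_1\le\Lambda_2\,\Xi_1^TP_3^{-1}\Xi_1 .$$
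The three groups are independent. Taking expectations and summing the cyclic versions gives $\mathrm E\|A^T\delta\|^2\le3T\,\mathrm E\Lambda$. Lemma C.1 yields the second bound.

For the first bound, add one independent draw $a$, with associated vector $\zeta$. Put $R_+=(\hat M+aa^T)^{-1}$, $\Xi_+=\Xi+\zeta$ and $\delta_+=R_+\Xi_+$. Then
$$\mathrm E\|A^T\delta\|^2=r\,\mathrm E(a^T\delta)^2,\qquad a^T\delta=(1+a^TRa)\,a^T\delta_+-a^TR\zeta .$$
By exchangeability, $r\,\mathrm E(a^T\delta_+)^2\le\mathrm E\,\Xi_+^TR_+\Xi_+$. Split the $r+1$ draws into two groups of size at least $N$. For the sum over each group, bound $R_+$ by a copy of $P^{-1}$ built from the other group. This gives
$$\mathrm E\,\Xi_+^TR_+\Xi_+\le2(r+1)T/r\le3T .$$
Also, $r\,\mathrm E(a^TR\zeta)^2\le rL\,\mathrm E\,\zeta^TR\zeta\le LT$. Therefore $\mathrm E\|A^T\delta\|^2\le6(1+L)^2T+2LT$. ∎

For COL we may take $L=\kappa/r$, and then $T\le L\|\beta^*\|^2$. Hence
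$$\operatorname{err}(\hat\beta^{COL})\lesssim\kappa/r\qquad(r\ge\kappa).\tag{C.2}$$

**Proof of Theorem 2.3.** The second half of (2.1) allows $L=2\kappa/r$. The first half gives $b^2\le2\|\beta^*\|^2/r$. By (C.1), $T\le6(1+L)d\|\beta^*\|^2/r$. Lemma C.2 now gives the claim. ∎

## Appendix D. Proof of Theorem 2.4

Use Example 3, with labels drawn independently from a distribution $(q_1,\dots,q_d)$. Every realization lies in $\mathcal P(\kappa,d)$, so it suffices to bound the error averaged over the labels. The input of the procedure is the same for every realization. Thus $W$ is independent of the labels, and we condition on it.

Write $AA^T=\operatorname{diag}(g_j)$ and $AWA^T=\operatorname{diag}(U_j)$. Then
$$\frac{\|\hat\beta-\beta^*\|^2}{\|\beta^*\|^2}=\frac1\kappa\sum_jg_j\Big(\frac{1+g_j}{1+U_j}-1\Big)^2 .$$
Each summand is Lipschitz in $g_j\in[0,\kappa]$, uniformly in $U_j\ge0$. Moreover, $\mathrm E|g_j-\kappa q_j|\le\kappa/\sqrt p$. Replacing $g_j$ by $\kappa q_j$ therefore changes the expectation by $o(1)$ as $p\to\infty$, uniformly in $W$. We make two choices of the label distribution.

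First take $q_j=1/d$. Each $U_j$ has the form required in Lemma B.2, and $g=\kappa/d\ge1$. The average error is at least $(d-1)/(16r)-o(1)$.

Next take $q_j=1/(2r)$ for $j<d$, and put the remaining mass on label $d$. For $j<d$ we have $\Pr(U_j=0)\ge1/2$. The average error is therefore at least
$$\frac{d-1}{2\kappa}\Big(\frac\kappa{2r}\Big)^3-o(1)=\frac{d-1}{16r}\cdot\frac{\kappa^2}{r^2}-o(1).$$
Let $p\to\infty$ and use $\max\{1,x^2\}\ge(1+x)^2/4$ with $x=\kappa/r$. ∎

## Appendix E. Proof of Theorem 3.1

We first bound the residual of the pilot.

**Lemma E.1.** *If $r_0\ge\kappa^2$, then $\mathrm E\|y-M\tilde z\|^2\le16\kappa\|\beta^*\|^2/r_0$.*

*Proof.* Apply the notation of Appendix A to the pilot, whose draws satisfy $\|a\|^2\le L=\kappa/r_0$. Put $Y_k=a_ka_k^T-\mathrm Eaa^T$ and $Y=\sum_kY_k$. Then
$$y-M\tilde z=M\delta=\Xi-Y\delta,\qquad\|\delta\|\le\|\Xi\|,\qquad\mathrm E\|\Xi\|^2\le L\|\beta^*\|^2 .$$
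Expand $\mathrm E[\|Y\|_F^2\|\Xi\|^2]$ as a sum over four indices. A term vanishes if some index appears only once. The terms with four equal indices total at most $4L^2\mathrm E\|\Xi\|^2$. Since $\mathrm E\|Y_k\|_F^2\le L^2$, Cauchy–Schwarz bounds each of the three pairings by $r_0L^2\mathrm E\|\Xi\|^2$.

As $r_0L^2\le1$, we obtain $\mathrm E\|Y\delta\|^2\le7\,\mathrm E\|\Xi\|^2$. Hence $\mathrm E\|\Xi-Y\delta\|^2\le16\,\mathrm E\|\Xi\|^2$. ∎

**Proof of Theorem 3.1.** (i) For the lower bound, use Example 2 with
$$\sigma^2=\frac\kappa2,\qquad\eta^2=\frac{\sigma^2}{4\max\{r_0,\kappa\}}\le\frac18 .$$
This problem lies in $\mathcal P(\kappa,d)$. The pilot misses the second feature with probability at least $1-2r_0\eta^2/\sigma^2\ge1/2$. In that case $\tilde z=e_2$ and $\tilde\beta=(0,\eta)^T$, so NOPL uses $\hat M=I+A_2A_2^T$ for every $r$. Consequently
$$|\hat\beta_1|=\frac{\sigma\eta^2}{1+2\eta^2}\ge\frac45\sigma\eta^2,\qquad|\beta_1^*|=\frac{\sigma\eta^2}{\det M}\le\frac14\sigma\eta^2 .$$
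Also $\|\beta^*\|=\|(I+A^TA)^{-1}A^Ty\|\le\eta$. The error is therefore at least $\sigma^2\eta^2/8$, which is the stated bound.

For the upper bound, put $\tilde y=M\tilde z$ and let $R$ refer to the second sketch. Then
$$\hat\beta-\beta^*=(A^TR\tilde y-\tilde\beta)+(\tilde\beta-\beta^*)+A^TR(y-\tilde y).$$
Each of the last two terms has norm at most $\sqrt\kappa\|y-\tilde y\|$. By Lemma E.1, each has mean square at most $16\kappa^2\|\beta^*\|^2/r_0$. In particular, $\mathrm E\|\tilde\beta\|^2\lesssim\|\beta^*\|^2$.

Given the pilot, the NOPL probabilities are exactly the OPL probabilities for the response $\tilde y$. By Theorem 2.2, the first term has mean square $\lesssim\kappa^{3/2}\|\beta^*\|^2/r$. This is at most $\kappa^2\|\beta^*\|^2/r_0$.

(ii) Condition on the pilot and apply Lemma C.2 with $L=2\kappa/r\le2$. The NAM probabilities give $(a^T\tilde z)^2\le2\|\tilde\beta\|^2/r$, so
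$$b^2\le\frac{4\|\tilde\beta\|^2}r+2\big(a^T(z-\tilde z)\big)^2 .$$
By (C.1) and $a^TP^{-1}a\le L$,
$$T\le\frac{12(1+L)d}r\|\tilde\beta\|^2+2L\|\tilde\beta-\beta^*\|^2 .$$
Average over the pilot and use (C.2) with sample size $r_0$. ∎

## Appendix F. Proof of Theorem 3.2

Put $x_t=z-z_t$. Given the past, $x_t$ is the vector $\delta$ of Appendix A for the problem whose dual solution is $x_{t-1}$. If the iteration stops, set all later $x_t$ to zero.

(i) Define
$$\Phi_t=\max\{\|\mathrm Ex_tx_t^T\|,\ \mathrm E\|x_t\|^2/d\}.$$
Since $d_\lambda\le\min\{d,\gamma\}$, we have $r\ge d_\lambda\sqrt\gamma$. Lemma A.3 and (A.8) give $\Phi_1\le128\sqrt\gamma\|\beta^*\|^2/r$.

At step $t+1$ we may take $\omega=r^{-1}\sum_i|A_i^Tx_t|h_i$. Minkowski's inequality gives
$$(\mathrm E\omega^2)^{1/2}\le\frac1r\sum_ih_i\|A_i\|\,\Phi_t^{1/2}\le\frac\gamma r\,\Phi_t^{1/2}.$$
Let $\alpha=\gamma\sqrt d/r\le1$. Applying Lemma A.3 conditionally, and then Cauchy–Schwarz, we obtain
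$$\Phi_{t+1}\le64\,\mathrm E\big[\omega\|x_t\|+d\omega^2\big]\le64(\alpha+\alpha^2)\Phi_t\le128\alpha\,\Phi_t .$$
The claim follows from $\mathrm E\|A^Tx_m\|^2\le\gamma\Phi_m$.

(ii) The upper bound is (i) with $\gamma=\kappa$. For the lower bound we extend Example 1 to a chain. All constants below may depend on $m$.

Let $e_*,e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+2}$, write $x(j)=e_j^Tx$, and put $\sigma^2=\kappa/(6m)$. Take the columns
$$\sigma e_*,\qquad\sigma e_j\ \ (1\le j\le m),\qquad e_0/\sigma\pm e_1,\qquad e_{j-1}\pm e_j\ \ (2\le j\le m),$$
and let $z=e_*/\sigma+\sigma e_0$. The matrix $M$ is diagonal, $\|\beta^*\|^2=3$, and the problem lies in $\mathcal P(\kappa,d)$.

Set $\rho_t^2=\sigma^{-1}(\sigma^2/r)^t$. We prove by induction on $t\le m$ that there are constants $C_t$ such that, with probability at least $216^{-t}$,
$$x_t(j)=0\ \ (j>t),\qquad|x_t(t)|\ge\rho_t/C_t,\qquad\|x_t\|\le C_t\rho_t .\tag{F.1}$$

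The first step is that of Example 1, and it leaves the coordinates $j>1$ at zero. Inequality (B.1) gives the lower bound on $|x_1(1)|$ with probability at least $1/108$. Inequality (A.7), with $\omega\le4\sigma/r$, gives $\mathrm E\|x_1\|^2\lesssim\rho_1^2$. By Markov's inequality, the norm bound fails with probability at most $1/216$ if $C_1$ is large enough.

Now let $t\ge2$, and condition on a past for which $x=x_{t-1}$ satisfies (F.1). Among the columns that involve a coordinate $j\ge t$, only $e_{t-1}\pm e_t$ can be drawn. Hence $x_t(j)=0$ for $j>t$. These two columns have the same probability
$$q=\frac{\sqrt2\,|x(t-1)|}Z,\qquad Z=\sum_i|A_i^Tx|\|A_i\| .$$
Since $\sigma^2|x(t-1)|\le Z\le\kappa\|x\|$, we have $q\asymp1/\kappa$. In particular, $rq\ge1$ when $C$ is large.

Apply (A.7) with $\omega=Z/r$. It gives $\mathrm E\|x_t\|^2\lesssim(\kappa/r)\|x\|^2\lesssim\rho_t^2$. By Markov's inequality and Lemma B.1, with probability at least $1/216$ we have both $\|x_t\|\lesssim\rho_t$ and the conclusion of that lemma for the two columns.

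On this event put $\hat x=x-x_t$. If $C$ is large, then $\|x_t\|\le|x(t-1)|/2$, so $|\hat x(t-1)|\ge|x(t-1)|/2$. Coordinate $t$ of the equation $\hat M_t\hat x=Mx$ reads
$$(1+w_++w_-)\,\hat x(t)+(w_+-w_-)\,\hat x(t-1)=0 .$$
Therefore
$$|x_t(t)|=|\hat x(t)|\ge\frac{|x(t-1)|}{20\sqrt{rq}}\gtrsim\rho_t ,$$
which completes the induction.

Finally, the column $\sigma e_m$ gives $\operatorname{err}(\hat\beta_m)\gtrsim\sigma^2\rho_m^2\asymp\sqrt\kappa\,(\kappa/r)^m$. ∎
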